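# The size of branch and bound trees for the bisection of random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of branch and bound trees for minimum bisection is determined to second order in the exponent, for two classes of convex bounds. The edge weights are independent and identically distributed in $[0,1]$, their variance satisfies $n\sigma^2\to\infty$, and all results hold with high probability. On $G(n,1/2)$, the algorithm of Hager, Phan, and Zhang, with its semidefinite shift computed at each node, builds $2^{\,n-(c_1+o(1))n^{3/4}}$ nodes, where $c_1=\sqrt{2P_*}\approx1.235$ and $P_*$ is the Parisi constant. The constant $c_1$ is not improved by using the convex envelope over the unit box with any rule for fixing variables. Nor is it improved by using arbitrary diagonal shifts with branching on arbitrary convex sets in the vertex variables. When the envelope and convex branching are combined, the optimal constant is exactly $c_2=(\pi/\ln2)\sqrt{P_*/6}\approx1.616$. With variable branching, every fixed level of the Sherali–Adams hierarchy also needs $2^{\,n-\Theta(n^{3/4})}$ nodes on $G(n,1/2)$.

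## 1. Introduction

A bisection of a weighted graph divides its $n$ vertices into two equal sets, and its cost is the total weight of the edges between them. Hager, Phan, and Zhang [13] compute a bisection of least cost by a convex quadratic branch and bound algorithm, CQB. A diagonal shift splits the objective into convex and concave parts, and the concave part is replaced by its best affine underestimate. They bound the number of nodes by $2^{n+1}-1$, and they observe in experiments that the tree grows rapidly with the density of the graph.

There are two natural ways to strengthen CQB. One is to use a better convex underestimate. The other is to branch on more general sets, since the formula in [13] for the best affine underestimate holds over any compact convex set.

Exponential lower bounds for variable branching go back to Jeroslow [15] and Chvátal [6]. For general disjunctions, Dadush and Tiwari [7], Dey, Dubey, and Molinaro [10], and Gläser and Pfetsch [12] give lower bounds on specially constructed instances. Like [10], we count the binary points that a pruned leaf can contain. For random instances, Bourgeois, Catellier, Denat, and Paschos [4] study an algorithm for independent sets. Montanaro [19] proves an upper bound $2^{0.451n}$ for an algorithm on the Sherrington–Kirkpatrick model, using a first moment count similar to ours. The optimal cost of a bisection of a sparse random graph is due to Dembo, Montanari, and Sen [9]. We know of no earlier result that gives the second term in the exponent of the smallest tree for this problem.

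In this paper, we find how much the two changes can achieve on random graphs. To second order in the exponent, neither helps by itself. Together they multiply the second term by exactly $\pi/(2\sqrt3\ln2)\approx1.31$. For $G(n,p)$, this term has order $n^{3/4}((1-p)/p)^{1/4}$, which quantifies the effect of density.

Section 2 defines the bounds and states the main theorem, and Section 3 collects estimates for random weights. The lower bounds are proved in Section 4, while Section 5 constructs trees that attain them. Section 6 treats relaxations that use the size constraint nonlinearly. Section 7 compares the formula with node counts reported in [13].

**Notation.** The vector of ones is $\mathbf 1$. The principal submatrix of $A$ indexed by $F$ is $A_F$, and $\succeq$ is the semidefinite order. For $x\in[0,1]^n$ and $0<\theta<1$, the binary vector $x^\theta$ has $x_i^\theta=1$ exactly when $x_i>\theta$. We put $h(t)=-t\ln t-(1-t)\ln(1-t)$. An event holds *with high probability* if its probability tends to 1 as the even integer $n$ tends to infinity.

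## 2. Formulation and main theorem

Let $A$ be symmetric with zero diagonal. The weights $a_{ij}$, $i<j$, are independent with a common law on $[0,1]$, which may depend on $n$. Their mean is $\mu$ and their variance is $\sigma^2$. We assume throughout that
$$n\sigma^2\to\infty. \tag{2.1}$$
This covers every fixed nonconstant law, and $G(n,p)$ whenever $np(1-p)\to\infty$. Define
$$f(x)=(\mathbf 1-x)^{\mathsf T}Ax,\qquad \mathcal P=\{x\in[0,1]^n:\mathbf 1^{\mathsf T}x=n/2\},\qquad \Omega=\mathcal P\cap\{0,1\}^n .$$
The least cost of a bisection is $f^*=\min_\Omega f$. Let $P_*\approx0.7632$ be the Parisi constant, and set
$$\Delta=\tfrac12P_*\sigma n^{3/2},\qquad K=\sqrt{\Delta/\mu}.$$
Since $\sigma^2\le\mu\le1$, assumption (2.1) gives
$$n=o(\Delta),\qquad \sqrt n=o(K),\qquad K=o(n). \tag{2.2}$$

A *cell* is a convex subset $\mathcal C$ of $\mathcal P$. A *face* is a cell obtained by fixing some variables at 0 or 1. We consider two bounds for a cell, both equal to $+\infty$ when the cell is empty.

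**The diagonal bound.** Let $F$ index the variables that are neither identically 0 nor identically 1 on $\mathcal C$. Consider all functions
$$\varphi(x)=f(x)+x^{\mathsf T}Mx+\ell(x) \tag{2.3}$$
where $M=\operatorname{diag}(m_i)$, $M_F\succeq A_F$, $\ell$ is affine, and $\varphi\le f$ on $\mathcal C\cap\Omega$. The diagonal bound is $\sup_\varphi\inf_{\mathcal C}\varphi$. It dominates both the eigenvalue and the semidefinite bound of [13], even when the best affine underestimate over $\mathcal C$ is computed exactly.

**The envelope bound.** This is $\inf_{\mathcal C}\hat f$, where
$$\hat f(x)=\sum_{i<j}a_{ij}|x_i-x_j|=\int_0^1f(x^\theta)\,d\theta$$
is the Lovász extension [18]. Since $x=\int_0^1x^\theta d\theta$, any convex function that is at most $f$ at the vertices of the unit box is at most $\hat f$ on the box. The same holds after fixing variables at 0 or 1. This bound is also the standard linear programming bound for bisection.

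Fix a tolerance $\tau\ge0$ with $\tau=o(\Delta)$. A *certificate* is a collection of cells that covers $\Omega$, each with bound at least $f^*-\tau$. The leaves of a completed branch and bound tree form a certificate, whatever the search order or the heuristic for upper bounds.

CQB fixes the variables in a prescribed order and always branches at a leaf with the smallest bound. In [13], the objective is $f(x)+(\mathbf 1-x)^{\mathsf T}Dx$ with $D$ diagonal and nonnegative, and the concave part $-\sum\lambda_ix_i^2$ is replaced by $-\sum\lambda_ix_i$. With $m_i=\lambda_i-d_{ii}$, the function minimized at a node with free variables $F$ is therefore
$$\varphi(x)=f(x)-\sum_{i\in F}m_ix_i(1-x_i). \tag{2.4}$$
By CQB we mean the version in which the semidefinite shift is computed for the free variables, so that $M_F$ has least trace subject to $M_F\succeq A_F$.

**Theorem 2.1.** *Under assumption* (2.1), *the following hold with high probability.*

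(a) *The smallest certificate has $2^ne^{-(\kappa+o(1))K}$ cells, where $\kappa$ is as follows:*

| | Faces | Arbitrary convex cells |
|---|---|---|
| Diagonal bound | $2\ln2$ | $2\ln 2$ |
| Envelope bound | $2\ln2$ | $\pi/\sqrt3$ |

(b) *For every ordering of the vertices, CQB builds $2^{\,n-(2+o(1))K}$ nodes.*

(c) *For each fixed $\eta>0$, there is a completed tree for the envelope bound with at most $2^ne^{-(\pi/\sqrt3-\eta)K}$ nodes. Each of its branchings has the form*
$$\sum_{i\in I}x_i\le t\quad\text{or}\quad\sum_{i\in I}x_i\ge t+1, \tag{2.5}$$
*where $t$ is an integer and $|I|$ is bounded in terms of $\eta$.*

For $G(n,p)$ we have $K=\sqrt{P_*/2}\,((1-p)/p)^{1/4}n^{3/4}$. Taking $p=1/2$ gives the constants in the abstract.

## 3. Estimates for random weights

Let $B$ have zero diagonal and entries $b_{ij}=a_{ij}-\mu$ for $i\ne j$. Define
$$g(x)=(\mathbf 1-x)^{\mathsf T}Bx,\qquad w(x)=\sum_ix_i(1-x_i),\qquad V(x)=\int_0^1(\mathbf 1^{\mathsf T}x^\theta-n/2)^2d\theta .$$
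Expanding $f$ gives the first identity below, and applying it to $x^\theta$ gives the second:
$$f(x)=\mu n^2/4-\mu(\mathbf 1^{\mathsf T}x-n/2)^2-\mu w(x)+g(x), \tag{3.1}$$
$$\hat f(x)=\mu n^2/4-\mu V(x)+\int_0^1g(x^\theta)\,d\theta . \tag{3.2}$$

We need one result from spin glass theory. Let
$$H(b)=\max\Big\{\sum_{i<j}b_{ij}s_is_j:\ s\in\{-1,1\}^n,\ \mathbf 1^{\mathsf T}s=0\Big\}.$$
For independent standard normal coefficients, $\mathbb EH=(P_*+o(1))n^{3/2}$. This is a consequence of Talagrand's theorem [21]; the version with the constraint $\mathbf 1^{\mathsf T}s=0$ is in [9, §2.1].

**Lemma 3.1.** *There are absolute constants $C_0,c_0>0$ such that, for each fixed $\varepsilon\in(0,1/2]$, the following hold with high probability.*

(R1) *$|u^{\mathsf T}Bv|\le C_0\big(\Delta\sqrt{\|v\|_1/n}+n\big)$ for all $u,v\in[-1,1]^n$.*

(R2) *At most $2^ne^{-c_0\varepsilon^2n}$ points $z\in\Omega$ have $|g(z)|>\varepsilon\Delta$.*

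(R3) *$f^*=\mu n^2/4-(1+o(1))\Delta$.*

*Proof.* Suppose first that $u\in\{\pm1\}^n$ and that $v\in\{0,\pm1\}^n$ has $k$ nonzero entries. Then $u^{\mathsf T}Bv$ is a sum of independent centered terms bounded by 2, with total variance at most $2\sigma^2nk$. By Bernstein's inequality,
$$|u^{\mathsf T}Bv|\le3\sigma n\sqrt k+3n$$
except with probability at most $2e^{-2n}$. There are $6^n$ pairs $(u,v)$, and $6<e^2$. A general $v$ is a convex combination of such vectors with $k\le\lceil\|v\|_1\rceil$, and a general $u$ is a convex combination of sign vectors. This proves (R1).

For $z\in\Omega$, the value $g(z)$ is a sum of $n^2/4$ of the $b_{ij}$. Since $\Delta=o(\sigma^2n^2)$, Bernstein's inequality gives
$$\Pr(|g(z)|>\varepsilon\Delta)\le2\exp\big(-(P_*^2/2-o(1))\varepsilon^2n\big).$$
Markov's inequality yields (R2).

For (R3), we use Lindeberg's method as in [5]. Replace the maximum in $H$ by
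$$\Phi(b)=\beta^{-1}\ln\sum_s\exp\Big(\beta\sum_{i<j}b_{ij}s_is_j\Big).$$
Then $0\le\Phi-H\le n/\beta$ and $|\partial^3\Phi/\partial b_{ij}^3|\le8\beta^2$. Exchange the $b_{ij}$ one at a time for centered normal variables of variance $\sigma^2$. The first two moments agree, and both third absolute moments are $O(\sigma^2)$. By Taylor's theorem, $\mathbb E\Phi$ changes by $O(\beta^2\sigma^2n^2)$ in total. The choice $\beta=(n\sigma^2)^{-1/3}$ gives
$$\mathbb EH(b)=(2+o(1))\Delta+O\big(n(n\sigma^2)^{1/3}\big)=(2+o(1))\Delta .$$
Since $H$ is 1-Lipschitz in each coefficient, the Efron–Stein inequality gives $\operatorname{Var}H\le\sigma^2n^2=o(\Delta^2)$. The centered variable $\mathbf 1^{\mathsf T}B\mathbf 1$ also has variance $o(\Delta^2)$. Substituting $s=2x-\mathbf 1$ shows that
$$f^*=\mu n^2/4+\tfrac14\mathbf 1^{\mathsf T}B\mathbf 1-\tfrac12H(b),$$
and (R3) follows from Chebyshev's inequality. ∎

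From now on, $\varepsilon$ is fixed, (R1)–(R3) hold, and $n$ is large. Error terms are uniform over all cells and points. Call $z\in\Omega$ *typical* if $|g(z)|\le\varepsilon\Delta$. Since $|\Omega|\ge2^n/(n+1)$, at least $2^n/(2n)$ points are typical.

For $x,y\in[0,1]^n$, we have $g(x)-g(y)=(\mathbf 1-x-y)^{\mathsf T}B(x-y)$. Hence (R1) gives $g(x)=O(\Delta)$ and
$$|g(x)-g(y)|\le C_0\big(\Delta\sqrt{\|x-y\|_1/n}+n\big). \tag{3.3}$$
In particular, $g$ changes by $o(\Delta)$ over $\ell_1$ distances $o(n)$.

## 4. Lower bounds for the number of cells

We bound the number of typical points in a cell by evaluating the underestimate at their mean. If a nonempty set $\mathcal S\subset\{0,1\}^n$ has mean $y$, then subadditivity of entropy gives
$$\ln|\mathcal S|\le\sum_ih(y_i). \tag{4.1}$$
The two constants in Theorem 2.1 come from two estimates for this sum. The first is known [17].

**Lemma 4.1.** *For $y\in[0,1]^n$,*
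$$\sum_ih(y_i)\le2\ln2\sum_i\sqrt{y_i(1-y_i)},\qquad \sum_ih(y_i)\le\frac{\pi}{\sqrt3}\sqrt{V(y)} .$$
*Moreover, $w(y)\le\sqrt{V(y)}$.*

*Proof.* For $t=(1+u)/2\in[0,1]$, we have
$$h(t)=\ln2-\sum_{j\ge1}\alpha_ju^{2j},\qquad 2\ln2\sqrt{t(1-t)}=\ln2-\sum_{j\ge1}\gamma_ju^{2j},$$
where $\alpha_j=1/(2j(2j-1))$ and $\gamma_j=\binom{2j}{j}4^{-j}\ln2/(2j-1)$. Both sequences sum to $\ln2$, and $\gamma_j/\alpha_j$ is increasing. Thus $\alpha_j-\gamma_j$ is nonnegative up to some index $J$ and nonpositive afterwards. It follows that
$$\sum_j(\alpha_j-\gamma_j)u^{2j}\ge u^{2J}\sum_j(\alpha_j-\gamma_j)=0,$$
which proves the first inequality.

Let $\psi$ be absolutely continuous with $\psi(0)=\psi(1)=0$. By the Cauchy–Schwarz inequality,
$$\sum_i\psi(y_i)=\int_0^1\psi'(\theta)\,(\mathbf 1^{\mathsf T}y^\theta-n/2)\,d\theta\le\|\psi'\|_{L^2}\sqrt{V(y)} .$$
For $\psi=h$, we have $\|\psi'\|_{L^2}^2=\int_0^1\ln^2\frac{1-\theta}{\theta}\,d\theta=\pi^2/3$. The last assertion follows with $\psi(\theta)=\theta(1-\theta)$. ∎

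Call $y\in\mathcal P$ *anchored* if $\|y-z\|_1\le2w(y)$ for some typical $z$. Any random binary vector with mean $y$ has expected $\ell_1$ distance $2w(y)$ from $y$. Therefore the mean of a nonempty set of typical points is anchored.

### 4.1. Cells pruned by the diagonal bound

**Proposition 4.2.** *A cell whose diagonal bound is at least $f^*-\tau$ contains at most $2^{2(1+\varepsilon)K}$ typical points.*

*Proof.* Let $\mathcal S\ne\emptyset$ be the set of typical points in the cell. Its mean $y$ lies in the cell. Put $v_i=\sqrt{y_i(1-y_i)}$, and note that $v$ is supported on $F$.

Let $\varphi$ be as in (2.3). For $z\in\mathcal S$, the inequality $\varphi(z)\le f(z)$ reads $\sum m_iz_i+\ell(z)\le0$. By averaging, $\sum m_iy_i+\ell(y)\le0$. Consequently,
$$\varphi(y)\le f(y)-v^{\mathsf T}Mv\le f(y)-v^{\mathsf T}Av .$$
Now $v^{\mathsf T}Av=\mu(\mathbf 1^{\mathsf T}v)^2-\mu w(y)+v^{\mathsf T}Bv$. Using (3.1) and taking the supremum over $\varphi$, we obtain
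$$f^*-\tau\le\mu n^2/4-\mu(\mathbf 1^{\mathsf T}v)^2+g(y)-v^{\mathsf T}Bv .$$
By (R3),
$$\mu(\mathbf 1^{\mathsf T}v)^2\le(1+o(1))\Delta+g(y)-v^{\mathsf T}Bv. \tag{4.2}$$

We use (4.2) twice. By (R1), its right side is $O(\Delta)$, so $w(y)\le\mathbf 1^{\mathsf T}v=O(K)=o(n)$. With this information, (R1) gives $v^{\mathsf T}Bv=o(\Delta)$. Since $y$ is anchored, (3.3) gives $g(y)\le(\varepsilon+o(1))\Delta$. Returning to (4.2), we find that
$$(\mathbf 1^{\mathsf T}v)^2\le(1+\varepsilon+o(1))K^2\le(1+\varepsilon)^2K^2 .$$
The result follows from (4.1) and the first inequality of Lemma 4.1. ∎

*Remark 1.* The quantity $f(y)-v^{\mathsf T}Av$ is the value of the basic semidefinite relaxation at the lifted point $(y,\ yy^{\mathsf T}+vv^{\mathsf T})$. The proposition therefore covers that relaxation too, when the size constraint and the cell are imposed on $x$ alone. Its domination of diagonal shifts is known; see [2].

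### 4.2. Cells pruned by the envelope bound

**Proposition 4.3.** *A cell whose envelope bound is at least $f^*-\tau$ contains at most $e^{(1+\varepsilon)\pi K/\sqrt3}$ typical points. If the cell is a face, it contains at most $2^{2(1+\varepsilon)K}$.*

*Proof.* Let $y$ be an anchored point of the cell. By (3.2) and (R3),
$$\mu V(y)\le(1+o(1))\Delta+\int_0^1g(y^\theta)\,d\theta .$$
The right side is $O(\Delta)$, so Lemma 4.1 gives $w(y)\le\sqrt{V(y)}=O(K)=o(n)$. Since $\int_0^1\|y^\theta-y\|_1d\theta=2w(y)$, inequality (3.3) and the concavity of the square root give
$$\int_0^1g(y^\theta)\,d\theta=g(y)+o(\Delta)\le(\varepsilon+o(1))\Delta .$$
The last step uses that $y$ is anchored. Hence
$$\sqrt{V(y)}\le(1+\varepsilon)K. \tag{4.3}$$
Take $y$ to be the mean of the typical points in the cell. The first assertion follows from (4.1) and the second inequality of Lemma 4.1.

Now consider a face that contains a typical point and has $k\ge1$ free variables, whose sum must be $b$. Let $y$ have all free components equal to $b/k$. Every binary point of the face is at distance $2b(k-b)/k=2w(y)$ from $y$, so $y$ is anchored. Also,
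$$V(y)=\frac bk(k-b)^2+\Big(1-\frac bk\Big)b^2=b(k-b).$$
By (4.1), the first inequality of Lemma 4.1, and (4.3), the number of binary points in the face is
$$\binom kb\le2^{2\sqrt{b(k-b)}}\le2^{2(1+\varepsilon)K}.\qquad∎$$

A certificate covers at least $2^n/(2n)$ typical points, and $\ln n=o(K)$. Since $\varepsilon$ is arbitrary, Propositions 4.2 and 4.3 prove all the lower bounds in Theorem 2.1.

## 5. Trees that attain the lower bounds

### 5.1. The tree built by CQB

**Proposition 5.1.** *For every vertex ordering, CQB builds at most $2^{\,n-2(1-\varepsilon)K+O(1)}$ nodes.*

*Proof.* Put $k_0=\lfloor2(1-\varepsilon)K\rfloor$. Consider a node that has $k\le k_0$ free variables and contains a typical point $z$.

The Laplacian of the subgraph induced by $F$ is positive semidefinite, so its degree matrix is a feasible choice for $M_F$. By (R1), the optimal choice satisfies
$$\operatorname{tr}M_F\le\mathbf 1^{\mathsf T}A_F\mathbf 1=\mu k(k-1)+o(\Delta).$$
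Each $m_i$ is nonnegative because $a_{ii}=0$. For $x$ in the face, we have $w(x)\le k/4$ and $\|x-z\|_1\le k$. Thus (2.4), (3.1), and (3.3) give
$$\varphi(x)\ge\frac{\mu n^2}{4}-\frac{\mu k^2}{4}+g(z)-o(\Delta)\ge\frac{\mu n^2}{4}-\big((1-\varepsilon)^2+\varepsilon+o(1)\big)\Delta .$$
Since $(1-\varepsilon)^2+\varepsilon<1$, the bound at this node exceeds $f^*$. CQB never branches there, because a leaf containing an optimal bisection has a smaller bound.

Every nonempty face contains a point of $\Omega$. Hence each branched node with at most $k_0$ free variables contains an atypical point, and each point lies in at most $n$ branched nodes. There are fewer than $2^{n-k_0}$ nodes with more than $k_0$ free variables. By (R2), the tree has at most
$$1+2\big(2^{n-k_0}+n2^ne^{-c_0\varepsilon^2n}\big) \tag{5.1}$$
nodes. The result follows from $K=o(n)$. ∎

The function (2.4) has the form (2.3), and it is at most $\hat f$ on the face. The leaves of CQB are therefore a certificate for both bounds. This proves Theorem 2.1(b) and the three entries $2\ln2$ in Theorem 2.1(a).

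### 5.2. A tree with general disjunctions

To attain $\pi/\sqrt3$, we use products of small Hamming balls. Their radii are chosen to approach equality in the Cauchy–Schwarz step of Lemma 4.1.

Let $\mathcal W$ be the set of vectors in $\{0,1\}^{2m}$ with $m$ ones. For $c\in\mathcal W$ and an integer $0\le r\le m$, the *ball* with center $c$ and radius $r$ is
$$\{x\in[0,1]^{2m}:\ \mathbf 1^{\mathsf T}x=m,\ (\mathbf 1-c)^{\mathsf T}x\le r\}.$$
On this ball we also have $c^{\mathsf T}(\mathbf 1-x)\le r$. The next lemma is the usual random covering argument.

**Lemma 5.2.** *The set $\mathcal W$ can be covered by at most $3m|\mathcal W|\binom mr^{-2}$ balls of radius $r$.*

*Proof.* A ball with a uniformly random center contains a given point of $\mathcal W$ with probability at least $\rho=\binom mr^2/|\mathcal W|$. With $\lceil2m/\rho\rceil\le3m/\rho$ independent centers, the expected number of uncovered points is at most $4^me^{-2m}<1$. ∎

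**Proposition 5.3.** *There is a completed tree for the envelope bound with at most $2^ne^{-(1-2\varepsilon-o(1))\pi K/\sqrt3}$ nodes. Its branchings have the form* (2.5), *with $|I|$ bounded in terms of $\varepsilon$.*

*Proof.* We choose the radii, construct the tree, count its nodes, and then check the bounds.

*Radii.* Put $q(t)=1/(1+e^t)$. Since $h(q(t))=tq(t)+\ln(1+e^{-t})$,
$$\int_0^\infty tq(t)\,dt=\frac{\pi^2}{12},\qquad\int_0^\infty h(q(t))\,dt=\frac{\pi^2}{6}.$$
For constants $T$ and $m\ge2$ to be chosen, define
$$\delta=\frac{\pi m}{\sqrt3(1-\varepsilon)K},\qquad J=\lfloor T/\delta\rfloor,\qquad r_j=\lfloor mq(j\delta)\rfloor\quad(1\le j\le J).$$
Then $\delta\to0$ and $J=O(K)$. Comparison with a Riemann sum gives
$$4m\sum_{j\le J}jr_j\le\frac{4m^2}{\delta^2}\Big(\frac{\pi^2}{12}+o(1)\Big)=\big((1-\varepsilon)^2+o(1)\big)K^2. \tag{5.2}$$
Uniformly in $j$, we have $\ln\binom m{r_j}\ge mh(q(j\delta))-O(\ln m)$. Therefore
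$$R:=\sum_{j\le J}\ln\frac{\binom m{r_j}^2}{3m}\ge\frac{2m}{\delta}\Big(\int_0^Th(q(t))\,dt-O\Big(\frac{T\ln m}{m}\Big)-o(1)\Big),$$
with an absolute implied constant. Note that $(2m/\delta)\pi^2/6=(1-\varepsilon)\pi K/\sqrt3$. Choose $T$, and then $m$, so large in terms of $\varepsilon$ that
$$R\ge(1-2\varepsilon)\pi K/\sqrt3. \tag{5.3}$$
We also have $R\le2mJ=O(K)$.

*Construction.* Divide the variables into blocks of size $2m$ and a remainder of size less than $2m$. Process the blocks in order. Along each path, up to $J$ blocks are declared *active*.

Suppose that $j-1<J$ blocks are active so far. Two branchings determine whether the sum of the next block is below $m$, equal to $m$, or above $m$.

- If the sum differs from $m$, fix all variables of the block by branching.
- If the sum equals $m$, the block becomes the $j$-th active block. Take a cover from Lemma 5.2 with radius $r_j$ and distinct centers. For each center $c$ in turn, branch on whether $(\mathbf 1-c)^{\mathsf T}x\le r_j$ holds in the block. The child where it holds proceeds to the next block, and the other child tests the next center. After the last center is rejected, fix all variables of the block. The resulting nodes are empty because the balls cover $\mathcal W$.

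Once $J$ blocks are active, fix the variables in all later blocks. Always fix the remainder. A path ends as soon as the constraints on its current block have no solution in the unit box. Nodes that survive the whole process are called *terminal*.

*Number of nodes.* Each binary vector determines a pattern. Its first $J$ blocks with sum $m$, or all such blocks if there are fewer, are marked active, and its values elsewhere are recorded. A pattern with $j$ active blocks is shared by $|\mathcal W|^j$ vectors. It produces at most
$$|\mathcal W|^j\prod_{i\le j}3m\binom m{r_i}^{-2}$$
terminal nodes. Patterns with $J$ active blocks thus produce at most $2^ne^{-R}$ terminal nodes in total.

The blocks of a uniform binary vector have sum $m$ independently, each with a fixed positive probability. Since $J=o(n)$, Chernoff's bound shows that at most $2^ne^{-c'n}$ vectors have fewer than $J$ such blocks, where $c'>0$ depends only on $m$. Their patterns produce at most $(3m)^J2^ne^{-c'n}=o(2^ne^{-R})$ terminal nodes.

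Processing a block at a surviving node creates a bounded number of nodes, at least one of which survives. The tree constructed so far therefore has $O(n2^ne^{-R})$ nodes.

*Bounds at terminal nodes.* Consider a terminal node whose cell is nonempty. Let $z$ consist of its fixed values and, in the active blocks, the centers of its balls. All block sums are fixed, so $z\in\Omega$. Distinct terminal nodes give distinct vectors $z$.

Let $x$ lie in the cell. Among the active variables, let $N_+(\theta)$ count those with $z_i=0$ and $x_i^\theta=1$, and let $N_-(\theta)$ count those with $z_i=1$ and $x_i^\theta=0$. Then
$$(\mathbf 1^{\mathsf T}x^\theta-n/2)^2=(N_+-N_-)^2\le N_+^2+N_-^2 .$$
Number the active variables with $z_i=0$ consecutively, block by block. A variable $i$ in the $j$-th active block receives a number $p_i\le mj$. Any $N$ distinct positive integers have sum at least $N^2/2$, so
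$$\int_0^1N_+^2\,d\theta\le2\sum_ip_ix_i\le2m\sum_jjr_j .$$
The same argument applies to $N_-$, with $1-x_i$ in place of $x_i$. By (5.2), we conclude that $V(x)\le((1-\varepsilon)^2+o(1))K^2$.

Also $\|x^\theta-z\|_1\le2mJ=o(n)$. If $z$ is typical, then (3.2) and (3.3) give
$$\hat f(x)\ge\mu n^2/4-\big((1-\varepsilon)^2+\varepsilon+o(1)\big)\Delta>f^*,$$
and the node is pruned. If $z$ is atypical, fix all its active variables by further branching. By (R2), this adds at most $2^{2mJ+1}2^ne^{-c_0\varepsilon^2n}=o(2^ne^{-R})$ nodes in total. The tree is now complete, and (5.3) gives its size. ∎

Since $\varepsilon$ is arbitrary, this finishes the proof of Theorem 2.1.

*Remark 2.* The constant $\pi/\sqrt3$ is related to integer partitions. On the complete graph with unit weights, the affine underestimate $\sum_{i<j}(x_i-x_j)$ of $\hat f$ equals $n^2/4-2k$ at a bisection with $k$ inversions. These bisections correspond to the partitions of $k$ that fit in a square of side $n/2$. The Hardy–Ramanujan exponent [14] is $\pi\sqrt{2k/3}$, which equals $\pi K/\sqrt3$ when $2k=K^2$.

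## 6. Bounds that use the size constraint nonlinearly

### 6.1. Sherali–Adams bounds

For $r\ge2$, the degree $r$ Sherali–Adams bound [20] on a face is the least value of $\mathcal L(f)$ over linear functionals $\mathcal L$ on polynomials of degree at most $r$, modulo $x_i^2=x_i$, with the following properties:

- $\mathcal L(1)=1$, and $\mathcal L$ is nonnegative on every product of at most $r$ factors $x_i$ or $1-x_i$.
- $\mathcal L$ vanishes on the product of each equation of the face, including $\mathbf 1^{\mathsf T}x-n/2=0$, with any polynomial of degree less than $r$.

The case $r=3$ includes all triangle inequalities. Integrality gaps for this hierarchy on cut problems are well known; see [11]. We use a standard perturbation of the uniform distribution, made to work at all nodes simultaneously.

**Theorem 6.1.** *Assume* (2.1), *let $2\le r=o((n\sigma^2)^{1/4})$, and put $K_0=\sqrt\Delta/\sigma$. With high probability, every completed variable branching tree for the degree $r$ bound has at least $2^{\,n-13rK_0}$ leaves. If $r$ is fixed and $\mu=O(\sigma^2)$, then the smallest such tree has $2^{\,n-\Theta(K)}$ nodes.*

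*Proof.* Take $\varepsilon=1/2$ and $t=\lceil3rK_0\rceil$. Then $K\le t=o(n)$.

For each set $U$ of $2t$ vertices, pair its elements consecutively as $(i_a,j_a)$, $1\le a\le t$. For $a<b$, put
$$c_{ab}=b_{i_ai_b}-b_{i_aj_b}-b_{j_ai_b}+b_{j_aj_b}.$$
These variables are independent, with $|c_{ab}|\le2$ and $\mathbb Ec_{ab}^2=4\sigma^2$. Hence $\mathbb E|c_{ab}|\ge2\sigma^2$. By Chernoff's bound,
$$\sum_{a<b}|c_{ab}|\ge\tfrac12\sigma^2t(t-1)\ge4r^2\Delta \tag{6.1}$$
except with probability at most $e^{-\sigma^2t(t-1)/16}$. Since $n=o(\Delta)$, with high probability (6.1) holds for all of the at most $2^n$ sets $U$.

Consider a face that contains a typical point $z$ and has $k$ free variables with sum $s$. Suppose that $\min(s,k-s)\ge t$. Choose a set $U$ of $2t$ free variables on which $z$ has $t$ ones. For $\xi\in\{\pm1\}^t$, let $x(\xi)$ agree with $z$ outside $U$, and set
$$x_{i_a}=(1+\xi_a)/2,\qquad x_{j_a}=(1-\xi_a)/2 .$$
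Every $x(\xi)$ is a bisection in the face. With $\xi$ uniform, define
$$\mathcal L(Q)=\mathbb E\Big[Q(x(\xi))\Big(1+r^{-2}\sum_{a<b}\operatorname{sign}(c_{ab})\,\xi_a\xi_b\Big)\Big].$$
Then $\mathcal L(1)=1$ and all the equations hold. The conditional expectation of the last factor, given at most $r$ of the $\xi_a$, is at least $1-\binom r2r^{-2}>0$. Thus $\mathcal L$ is feasible.

The coefficient of $\xi_a\xi_b$ in $g(x(\xi))$ is $-c_{ab}/2$. By (3.3), $\mathbb Eg(x(\xi))\le(1/2+o(1))\Delta$. It follows from (3.1) and (6.1) that
$$\mathcal L(f)\le\mu n^2/4-(3/2-o(1))\Delta<f^*-\tau .$$
Hence every leaf that contains a typical point has $\min(s,k-s)<t$.

If such a leaf has $k>4t$, then Hoeffding's inequality gives $\binom ks\le2^ke^{-k/8}\le2^ke^{-t/2}$. The sum of $2^k$ over all leaves is $2^n$, so these leaves contain at most $2^ne^{-t/2}=o(2^n/n)$ bisections. The remaining typical points lie in leaves with $k\le4t$. The number of leaves is therefore at least $2^{n-4t}/(4n)\ge2^{\,n-13rK_0}$.

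For the upper bound, any feasible $\mathcal L$ satisfies $\mathcal L(x_i+x_j-2x_ix_j)\ge|\mathcal L(x_i)-\mathcal L(x_j)|$. The Sherali–Adams bound thus dominates the envelope bound, and the tree of Proposition 5.1 suffices. Finally, $K_0=O(K)$ when $\mu=O(\sigma^2)$. ∎

The condition $\mu=O(\sigma^2)$ holds for every fixed nonconstant law, and for $G(n,p)$ with $p$ bounded away from 1.

### 6.2. Centered weights

By (3.1), $g$ and $f$ differ by a constant on $\Omega$. Replacing $f$ by $g$ amounts to adding $\mu(\mathbf 1^{\mathsf T}x-n/2)^2$ before choosing the diagonal shift. This is a case of the reformulation of Billionnet, Elloumi, and Plateau [3]. It lies outside (2.3) and escapes the preceding lower bounds.

**Proposition 6.2.** *There is an absolute constant $c>0$ such that, under* (2.1), *CQB applied to the weights $a_{ij}-\mu$ builds at most $2^{(1-c)n}$ nodes with high probability.*

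*Proof.* Take $\varepsilon=1/2$, and consider a node with $k$ free variables. By semidefinite duality and Grothendieck's inequality, whose constant is less than 2 (see [1]),
$$\operatorname{tr}M_F=\max\{\langle B_F,Y\rangle:Y\succeq0,\ Y_{ii}=1\}\le2\max_{u,v\in\{\pm1\}^F}u^{\mathsf T}B_Fv .$$
If the node contains a typical point, then (R1) and (3.3) show that its bound is at least
$$-\big(\tfrac12+\tfrac32C_0\sqrt{k/n}+o(1)\big)\Delta .$$
We may assume $C_0\ge1$. For $k\le k_0=\lfloor n/(16C_0^2)\rfloor$, this exceeds $\min_\Omega g=-(1+o(1))\Delta$. The count (5.1) now applies with this value of $k_0$. ∎

## 7. Comparison with numerical results

The arXiv version of [13] reports six random instances with $n=40$. We model a weight as zero with probability $1-p$ and uniform on $\{1,\dots,10\}$ otherwise. Scaling the weights does not change $K$, and $\sigma/\mu=\sqrt{14/(11p)-1}$.

| Graph | Density $p$ | Nodes in [13] | $\log_2(\text{nodes})$ | $n-2K$ |
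|---|---|---|---|---|
| q090 | 0.1 | 89 | 6.5 | 3.6 |
| q080 | 0.2 | 914 | 9.8 | 10.1 |
| q030 | 0.7 | 554,652 | 19.1 | 21.3 |
| q020 | 0.8 | 1,364,517 | 20.4 | 22.8 |
| q010 | 0.9 | 4,344,123 | 22.1 | 24.2 |
| q000 | 1.0 | 8,186,984 | 23.0 | 25.8 |

With no fitted parameter, $2^{n-2K}$ is within a factor of 8 of counts that span about five orders of magnitude. This is only an illustration, since Theorem 2.1 does not control the error at $n=40$.

## 8. Conclusions

For random weights satisfying (2.1), CQB builds $2^{\,n-(2+o(1))K}$ nodes. Up to a factor $e^{o(K)}$, this is optimal among all methods based on diagonal shifts, and among all variable branching methods based on a convex underestimate over the box. Combining the convex envelope with general convex cells raises the coefficient of $K$ from 2 to $\pi/(\sqrt3\ln2)$, and no further. With variable branching, fixed Sherali–Adams levels still require $2^{\,n-o(n)}$ nodes, whereas centering the weights before the semidefinite shift saves an exponential factor.

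The lower bounds concern branching in the vertex variables. They do not cover branching on edge variables, semidefinite bounds that lift the size constraint as in [16], or the combinatorial bounds of [8].
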